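# Lower Bounds for Quadratic Proxies in Flip-Free Deformation with Point Handles

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that Laplacian preconditioning, the basis of the Accelerated Quadratic Proxy (AQP) algorithm, is not mesh independent for flip-free deformation driven by interior point handles.

Suppose the handles are dragged from rest to any non-rigid placement, and the isometric distortion energy is minimized on a quasi-uniform mesh with $n$ vertices. At some moment of the drag, the preconditioned Hessian has condition number $\Omega(n^{2/3})$ in 2D and $\Omega(n^{8/9}/\log^{4/3}n)$ in 3D. In 2D the same bound holds for suitable fixed targets under subdivision. The cause is that flip prevention forces a point handle to carry a load, which can only be transmitted through nearly collapsed elements.

Polynomial growth persists, with smaller exponents, for every proxy matrix that is fixed during the drag and for the reweighted Laplacian of SLIM. Corrections of bounded rank do not remove it. The bounds concern conditioning and the local rate of constant-parameter iterations.

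**Keywords:** lower bounds, preconditioning, acceleration, simplicial meshes, distortion, local injectivity

## 1 Introduction

In handle-based deformation, a user moves a few vertices of a mesh and a solver places the others by minimizing a distortion energy. It is attractive to factor one matrix in advance and reuse it throughout the interaction.

The AQP algorithm of Kovalsky, Galun and Lipman [2016] does this with the Laplacian, and adds momentum. In its local analysis the error contracts by about $1-\kappa(Q)^{-1/2}$ per step, where $Q$ is the Laplacian-preconditioned Hessian at the minimizer. Their experiments show little sensitivity to resolution, and they pose the problem of bounding $\kappa(Q)$ theoretically.

The goal of this paper is to show that no mesh-independent bound exists for flip-free deformation with interior point handles. The obstruction needs no special domain, badly shaped elements or large deformation. It arises along every non-rigid drag.

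The proof rests on two observations. First, a flip-free map cannot move a point by forming a small spike, because it obeys a maximum principle. Dragging a handle therefore costs an energy that does not vanish under refinement in 2D, and vanishes at most logarithmically in 3D. At some moment the handle must exert a force of that size.

Second, this force has to cross every small sphere around the handle. Transmitting it by stretching would cost more energy than is available, so the barrier term must transmit it. A barrier that supplies a large stress has an even larger stiffness.

Table 1 lists the resulting exponents, for the isometric distortion energy (ISO) and for a logarithmic barrier (LOG). For ISO in 3D the first bound is $h^{-8/3}$ in the mesh size $h$, up to a logarithm. This exceeds the factor $h^{-2}$ that the Laplacian proxy was designed to cancel.

| Proxy | ISO, 2D | ISO, 3D | LOG, 2D | LOG, 3D |
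|---|---|---|---|---|
| Laplacian, also with a bounded-rank correction | $n^{2/3}$ | $n^{8/9}$ | $n$ | $n^{4/3}$ |
| Any matrix fixed during the drag | $n^{1/3}$ | $n^{4/9}$ | $n^{1/2}$ | $n^{2/3}$ |
| Reweighted Laplacian of SLIM | $n^{1/6}$ | $n^{2/9}$ | $n^{1/2}$ | $n^{2/3}$ |

Table 1: *Lower bounds on the worst condition number met along any non-rigid drag of interior point handles, on quasi-uniform meshes. The 3D entries omit logarithmic factors.*

We also show that grading the mesh toward the handles makes the condition number exponential in $n$. Finally, we give a model problem, with vertices sliding along parallel lines, in which the exponents of the first row are attained.

## 2 Approach

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected polytope with Lipschitz boundary. Fix $m\ge2$ distinct interior points $p_1,\dots,p_m$, the *handles*. Choose $r_0$ so that the balls $B(p_j,2r_0)$ are disjoint and lie in $\Omega$.

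Meshes are conforming and shape-regular, and have the handles among their $n$ vertices. Except in Section 6.2 they are quasi-uniform, with largest element diameter $h$, so $n\asymp h^{-d}$. We always take $h$ sufficiently small. Positive constants $c,C$ may depend on the problem data and the mesh regularity constants, but not on $h$. Set

$$\gamma=1\quad(d=2),\qquad\qquad \gamma=1/\log(1/h)\quad(d=3).$$

We identify a vector $\mathbf x$ of vertex positions with a piecewise linear map, whose differential on the element $\tau$ is $T_\tau$. The map is *flip-free* if every $\det T_\tau>0$. Given targets $q=(q_j)$, the problem is

$$\min_{\mathbf x\text{ flip-free}}\ f(\mathbf x)=\sum_\tau E(T_\tau)\,|\tau|\qquad\text{s.t.}\quad \mathbf x(p_j)=q_j,\quad j=1,\dots,m.\tag{1}$$

All other vertices are *free*.

**Energies.** With $|\cdot|$ the Frobenius norm, we consider

$$E_{\rm ISO}(T)=\tfrac12\big(|T|^2+|T^{-1}|^2\big)-d,\qquad E_{\rm LOG}(T)=\tfrac12|T|^2-\log\det T-\tfrac d2 .$$

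The first is the symmetric Dirichlet energy [Smith and Schaefer 2015] used by AQP. The second is the symmetric gradient energy of Stein et al. [2022]. Both are normalized to vanish on rotations. Put $\beta=3$ for ISO and $\beta=1$ for LOG, and define

$$\Lambda_k=\left(\frac{\gamma}{(kh)^{d-1}}\right)^{(\beta+1)/\beta}.\tag{2}$$

**Equilibria.** An *equilibrium* is a critical point of (1). Its *handle forces* are $F_j=\partial f/\partial\mathbf x(p_j)$. For every piecewise linear $\mathbf v$ they satisfy

$$\sum_\tau|\tau|\,\langle\nabla E(T_\tau),\nabla\mathbf v\rangle=\sum_jF_j\cdot\mathbf v(p_j).\tag{3}$$

**Condition numbers.** On fields $\mathbf v$ vanishing at the handles, the Laplacian and the Hessian of $f$ are the quadratic forms

$$H[\mathbf v]=\int_\Omega|\nabla\mathbf v|^2,\qquad N_{\mathbf x}[\mathbf v]=\sum_\tau|\tau|\,\nabla^2E(T_\tau)[\nabla\mathbf v].$$

The matrix of Kovalsky et al. is $Q=H^{-1}N_{\mathbf x}$ on this space. We write $\lambda_k$ for its $k$-th largest eigenvalue and $\lambda_k'$ for its $k$-th smallest.

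For a positive definite proxy $P$, let $\kappa_P(\mathbf x)$ be the ratio of the largest to the smallest value of $N_{\mathbf x}[\mathbf v]/P[\mathbf v]$. It is $\infty$ if $N_{\mathbf x}$ is not positive definite. Thus $\kappa(Q)=\kappa_H(\mathbf x)$.

**Drags.** A *drag* is a $C^1$ path of targets $q(s)$, $0\le s\le1$, independent of the mesh, such that $q(0)=p$ and no rigid motion takes $p$ to $q(1)$. The displacement may be arbitrarily small. The drag is *affine* if it is induced by a $C^1$ path of orientation-preserving affine maps.

A *response* to a drag is a family of equilibria $\mathbf x_s$ with targets $q(s)$ and $\mathbf x_0=\mathrm{id}$, of either of two kinds:

1. Each $\mathbf x_s$ is a global minimizer of (1).
2. The family is right-continuous and piecewise $C^1$, with finitely many jumps, none of which increases the energy.

The second kind models a warm-started solver that tracks a local minimum and occasionally falls into a lower one.

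Responses of the first kind exist on fine meshes whenever the targets stay distinct. Indeed, the drag then extends to an isotopy by smooth diffeomorphisms, whose interpolants are flip-free for small $h$, and the sublevel sets of (1) are compact.

## 3 Related work

**Optimization.**

*Fixed proxies.* Laplacian preconditioning of nonlinear elliptic problems is classical, and gives mesh-independent rates when the Hessians are uniformly spectrally equivalent to the Laplacian [Faragó and Karátson 2002]. Liu et al. [2017] and Zhu et al. [2018] combine the Laplacian with quasi-Newton updates. Zhu et al. report that AQP can stagnate, and that nearly collapsed elements block its line search. We prove that such elements are forced at the minimizers themselves, and quantify their effect.

*Variable proxies.* SLIM [Rabinovich et al. 2017] and Killing preconditioning [Claici et al. 2017] rebuild the proxy at every iterate, as do Newton-type methods [Shtengel et al. 2017]. Stein et al. [2022] prove convergence of a splitting scheme under assumptions that include bounded element gradients, and convert that bound into an upper bound on stiffness. We use a converse relation between stress and stiffness. We know of no earlier lower bound under mesh refinement for the proxies in Table 1 on these energies.

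*Acceleration.* The passage from a condition number to a rate bound in Section 5.1 is a standard argument; see Arjevani et al. [2016].

**Point constraints.**

*Monotone maps.* Sobolev maps with positive Jacobian satisfy a maximum principle, which yields continuity properties [Vodop'yanov and Gol'dshtein 1976; Šverák 1988; Manfredi 1994]. Lemma 2 is a finite element version of this idea, and its planar case is essentially classical.

*Singular extremals.* The closest analytical results concern Teichmüller's problem of displacing one point of a disk with least mean conformal distortion. Martin [2009] and Martin and Yao [2021] show that a nontrivial displacement has no locally quasiconformal minimizer. Point loads in finite elasticity were studied asymptotically by Simmonds and Warne [1994]. These works concern continuum problems with other energies. They give no estimates in the mesh size or on Hessian spectra.

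## 4 Conditioning analysis

Let $\mu(T)=1/\sigma_{\min}(T)$ measure the compression of an element. The following properties of the energies are verified in Appendix A.

**Lemma 1.** *For both energies and all $T$ with $\det T>0$:*

1. *$E(T)\ge\frac12\operatorname{dist}^2(T,SO(d))$, and $E(T)\to\infty$ as $\mu(T)\to\infty$.*
2. *$|\nabla E(T)|\le C\big(\sqrt{E(T)}+\mu(T)^\beta\big)$.*
3. *There is a unit vector $\nu=\nu(T)$ such that $\sum_{i=1}^d\nabla^2E(T)[e_ib^T]\ge\mu(T)^{\beta+1}(\nu\cdot b)^2$ for all $b\in\mathbb R^d$.*
4. *$|\nabla^2E(T)[U]|\le C(1+\mu(T))^{\beta+1}|U|^2$ for all $U$, and $\nabla^2E(I)[U]\ge|U|^2$ if $U$ has rank at most one.*

Element Hessians can be indefinite, so a stiff element might in principle be cancelled by its neighbors. Property 3 rules this out after summing over the coordinate directions.

The remaining lemmas are proved in Appendix C.

### 4.1 Handle forces

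For the Dirichlet energy alone, one vertex can be moved a unit distance at a cost of order $1/\log(1/h)$ in 2D and $h$ in 3D. Flip-free maps must pay more.

**Lemma 2.** *Fix $\delta>0$. Let $\mathbf x$ be flip-free and let $\mathbf a$ be a 1-Lipschitz affine map with $|\mathbf x(p_j)-\mathbf a(p_j)|\ge\delta$ for some $j$. Then*

$$\|\mathbf x-\mathbf a\|_{H^1(\Omega)}^2\ge c\gamma .$$

We combine this with the rigidity theorem of Friesecke et al. [2002, Theorem 3.1]. It states that, on a bounded Lipschitz domain, every $\mathbf x\in H^1(\Omega;\mathbb R^d)$ admits a rotation $R$ with

$$\|\nabla\mathbf x-R\|_{L^2}\le C\,\|\operatorname{dist}(\nabla\mathbf x,SO(d))\|_{L^2}.$$

By Lemma 1(1) and the Poincaré inequality, $\|\mathbf x-\mathbf a\|^2_{H^1}\le Cf(\mathbf x)$ for some rigid motion $\mathbf a$. The rigid images of $p$ form a closed set, so a non-rigid placement $q$ has positive distance from it. Lemma 2 gives

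$$f(\mathbf x)\ge c(q)\,\gamma\qquad\text{for every flip-free }\mathbf x\text{ with non-rigid targets }q.\tag{4}$$

This energy must be supplied by the work of the handle forces. Call an equilibrium *loaded* if

$$f(\mathbf x)\le C_0\gamma\qquad\text{and}\qquad\max_j|F_j|\ge c_0\gamma,\tag{5}$$

where $c_0,C_0>0$ are independent of the mesh.

**Lemma 3.** *For every drag there are $c_0,C_0$ such that every response contains a loaded equilibrium. If the drag is affine and the response consists of global minimizers, then $\mathbf x_s$ is loaded on a set of $s$ of measure at least $c\gamma$.*

### 4.2 Compression and stiffness

The next lemma follows the force outward from the handle.

**Lemma 4.** *Let $\mathbf x$ be loaded and $1\le k\le c\gamma/h$. There are $k$ elements, at mutual distances at least $2h$, on which*

$$\mu(T_\tau)^\beta\ge c\,\gamma/(kh)^{d-1}.$$

To turn compression into eigenvalues, we move one vertex at a time. Let $\varphi_v$ be the hat function of the vertex $v$.

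**Lemma 5.** *Let $\mathbf x$ be flip-free with $f(\mathbf x)\le C_0$.*

1. *Every element $\tau$ has a free vertex $v$ and a direction $e_i$ with $N_{\mathbf x}[e_i\varphi_v]\ge c\,\mu(T_\tau)^{\beta+1}H[e_i\varphi_v]$.*
2. *Some free vertex $v$ satisfies $N_{\mathbf x}[e_1\varphi_v]\le CH[e_1\varphi_v]$. On quasi-uniform meshes there are at least $cn$ pairwise non-adjacent such vertices.*

Hat functions of non-adjacent vertices share no element, so they are orthogonal for both $H$ and $N_{\mathbf x}$. At a loaded equilibrium, Lemmas 4 and 5 therefore give two $k$-dimensional spaces $\mathcal V_k,\mathcal W_k$ with

$$N_{\mathbf x}\ge c\Lambda_kH\ \text{ on }\mathcal V_k,\qquad N_{\mathbf x}\le CH\ \text{ on }\mathcal W_k,\qquad 1\le k\le c\gamma/h.\tag{6}$$

Lemma 3 and the min-max principle now yield our main result.

**Theorem 1.** *Fix a drag of interior point handles and either energy. On every sufficiently fine quasi-uniform mesh, every response contains an equilibrium $\mathbf x_s$ at which*

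$$\lambda_k\ge c\Lambda_k\quad\text{and}\quad\lambda'_k\le C\qquad\text{for all }1\le k\le c\gamma/h.\tag{7}$$

*In particular $\kappa(Q)\ge c\Lambda_1$. For the isometric distortion energy this reads*

$$\kappa(Q)\ge c\,n^{2/3}\quad(d=2),\qquad\qquad\kappa(Q)\ge c\,\frac{n^{8/9}}{\log^{4/3}n}\quad(d=3).$$

*For affine drags and global minimizers, these bounds hold on a set of $s$ of measure at least $c\gamma$.*

A large condition number can also arise on a fixed mesh at a buckling point, where the smallest eigenvalue vanishes. Theorem 1 describes a different effect: many eigenvalues at the top of the spectrum diverge.

## 5 Consequences for algorithms

AQP has two ingredients, acceleration and a quadratic proxy. We ask how much can be gained by changing each.

### 5.1 The role of acceleration

With constant step size $t>0$ and momentum $\theta$, the linearized error of AQP at an equilibrium obeys [Kovalsky et al. 2016, Lemma 1]

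$$\mathbf e_i=(I-tQ)\big[(1+\theta)\mathbf e_{i-1}-\theta\mathbf e_{i-2}\big].\tag{8}$$

Let $\rho$ be the spectral radius of this recurrence. An eigenvalue $\lambda$ of $Q$ contributes the roots of

$$\chi(\zeta)=\zeta^2-(1-t\lambda)\big((1+\theta)\zeta-\theta\big),\qquad\chi(1)=t\lambda .$$

If $\rho<1$, factoring $\chi$ gives $(1-\rho)^2\le t\lambda\le4$ for every $\lambda$. Hence $1-\rho\le2\kappa(Q)^{-1/2}$, and we obtain:

**Corollary 1.** *At a loaded equilibrium, every choice of constants $t>0$ and $\theta$ in (8) has $\rho\ge1-C\Lambda_1^{-1/2}$.*

For ISO, the asymptotic number of iterations per digit of accuracy is thus $\Omega(n^{1/3})$ in 2D and $\Omega(n^{4/9}/\log^{2/3}n)$ in 3D. This holds even if both parameters are tuned to the instance.

### 5.2 Comparison with other proxies

**Theorem 2.** *Let $\mathbf x$ be a loaded equilibrium, such as the one in Theorem 1, and let $P$ be positive definite.*

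1. *(Fixed proxies.) $\max\{\kappa_P(\mathrm{id}),\kappa_P(\mathbf x)\}\ge c\Lambda_1^{1/2}$, with $c$ independent of $P$.*
2. *(Low-rank corrections.) If $P$ differs from a positive multiple of $H$ by a matrix of rank less than $k$, where $1\le k\le c\gamma/h$, then $\kappa_P(\mathbf x)\ge c\Lambda_k$.*
3. *(Reweighting.) Suppose that, for some $0\le\omega<\beta+1$ and all $\mathbf v$,*
$$cH[\mathbf v]\le P[\mathbf v]\le C\int_\Omega(1+\mu(\nabla\mathbf x))^\omega|\nabla\mathbf v|^2 .$$
*Then $\kappa_P(\mathbf x)\ge c\,(\gamma h^{1-d})^{(\beta+1-\omega)/\beta}$.*

*Proof.* (1) Let $\mathbf v,\mathbf w$ span $\mathcal V_1,\mathcal W_1$. Their gradients have rank at most one, so Lemma 1(4) gives $H\le N_{\rm id}\le CH$ on each of them. We may assume both Hessians are positive definite. Evaluating both condition numbers on this pair cancels $P$:

$$\kappa_P(\mathbf x)\,\kappa_P(\mathrm{id})\ge\frac{N_{\mathbf x}[\mathbf v]\,P[\mathbf w]}{P[\mathbf v]\,N_{\mathbf x}[\mathbf w]}\cdot\frac{N_{\rm id}[\mathbf w]\,P[\mathbf v]}{P[\mathbf w]\,N_{\rm id}[\mathbf v]}\ge c\Lambda_1 .$$

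(2) The kernel of the correction has codimension less than $k$, so it contains nonzero vectors of both $\mathcal V_k$ and $\mathcal W_k$. Apply (6) to them.

(3) Let $\mu_*$ be the largest compression in the mesh. Lemma 4 gives $\mu_*^\beta\ge c\gamma h^{1-d}$, which exceeds 1 for small $h$. Lemma 5(1), applied at an element attaining $\mu_*$, gives a field with $N_{\mathbf x}/P\ge c\mu_*^{\beta+1-\omega}$. Lemma 5(2) gives one with $N_{\mathbf x}/P\le C$. □

Part 1 covers any matrix factored before the drag, even a dense one chosen with knowledge of the entire drag.

Part 2 covers Laplacian-initialized L-BFGS, whose correction has rank at most twice its memory. Keeping this proxy well conditioned requires memory $\Omega(n^{1/2})$ in 2D and $\Omega(n^{1/3}/\log n)$ in 3D.

Part 3 covers the SLIM proxy, with $\omega=\beta$ (Appendix B). Together these give Table 1.

## 6 Examples

### 6.1 Fixed targets in the plane

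The moment $s$ in Theorem 1 may depend on the mesh. In 2D the same growth occurs when a single problem is solved at increasing resolution.

**Theorem 3.** *Let $d=2$, and let the meshes be the successive midpoint subdivisions of a fixed mesh. Let $q_1,\dots,q_m$ be distinct points, and consider (1) with the dilated targets $sq$, for either energy. In each of the following cases, every global minimizer on every sufficiently fine mesh is loaded:*

1. *for every sufficiently large $s$;*
2. *when $q=p$, for a set of $s$ that has positive measure in $(1-\varepsilon,1)$ and in $(1,1+\varepsilon)$ for every $0<\varepsilon<1$.*

*Hence (7), Corollary 1 and Theorem 2 apply to these minimizers, with constants depending on $s$.*

The proof is in Appendix C. For example, pull two interior points of a polygon sufficiently far apart and keep them there. The ISO minimizers then have $\kappa(Q)\ge cn^{2/3}$ at all fine levels.

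### 6.2 Graded meshes

A natural reaction to distortion near a handle is to refine the mesh there. Consider shape-regular meshes whose element diameters all lie in $[ch,r_0]$, and are at most $h$ for elements meeting a ball $B(p_j,Rh)$. For fixed $R$, standard local bisection toward the handles produces such meshes with $n=O(\log(1/h))$.

Lemmas 2 and 3 use only the lower bound on diameters. Apart from its last sentence, Lemma 5 does not use quasi-uniformity. For $k=1$, the proof of Lemma 4 involves only elements with a vertex within distance $4Kh$ of a handle, where the constant $K$ does not depend on $R$. Taking $R>4K$, we again get $\kappa(Q)\ge c\Lambda_1$.

**Corollary 2.** *For every drag, on these graded meshes with $R$ a large enough constant and $h$ small, every response contains an equilibrium with $\kappa(Q)\ge e^{cn}$.*

### 6.3 A matching example

The formulation of Kovalsky et al. allows arbitrary linear constraints. We use this to build a problem in which our exponent is exact.

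Let $\Omega=(0,1)^d$ carry the Kuhn triangulation of a uniform grid, in which each simplex has one edge parallel to each axis. Constrain all vertices to slide parallel to $e_1$, so that $\mathbf x(\xi)=(y(\xi),\xi_2,\dots,\xi_d)$. Take two handles differing only in their first coordinate, and drag them by multiplying that coordinate by $1+s$. For $\beta\in\{1,3\}$, use

$$E_\beta(T)=\tfrac12|T|^2+b(\det T),\qquad b'(J)=-J^{-\beta},\qquad E_\beta(I)=0 .$$

Then $E_1=E_{\rm LOG}$, while $E_3$ has a barrier of the same strength as that of $E_{\rm ISO}$.

**Proposition 1.** *This sliding problem has a unique minimizer for each $s$, and*

$$c\,(\gamma h^{1-d})^{(\beta+1)/\beta}\ \le\ \sup_{0\le s\le1}\kappa(Q)\ \le\ C\,(h^{1-d})^{(\beta+1)/\beta}.$$

The two sides agree up to a constant in 2D, and up to a power of $\log(1/h)$ in 3D. The proof is in Appendix C.

## 7 Concluding remarks

For two standard flip-free energies with interior point handles, we showed that no prefactored proxy has mesh-independent conditioning. The barrier is essential to this. For the As-Rigid-As-Possible energy, the term added to the Dirichlet energy is concave, so $\lambda_1\le1$ wherever the Hessian exists.

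Our results have several limitations. They are asymptotic, and the constants can be very small for small drags, so they are compatible with good performance at moderate resolution. They do not cover handles on the boundary or unconstrained parameterization. Corollary 1 concerns constant parameters in the linearized iteration. We do not prove iteration lower bounds for line-search, Krylov or quasi-Newton methods, which may exploit clustering in the spectrum.

The exact exponent for problem (1) remains open. For ISO, bounded energy gives $\mu^2\le Cn$, and hence $\lambda_1\le Cn^2$ by Lemma 1(4). Proposition 1 shows that a lower bound with a larger exponent than ours must use something absent from the sliding problem. Sideways buckling of compressed elements is a natural candidate.

## Appendix A Energies

We prove Lemma 1.

**Values.** In terms of singular values,

$$E_{\rm ISO}=\tfrac12\sum_i(\sigma_i-\sigma_i^{-1})^2,\qquad E_{\rm LOG}=\sum_i\Big(\tfrac12(\sigma_i-1)^2+\sigma_i-1-\log\sigma_i\Big).$$

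Each term is at least $\frac12(\sigma_i-1)^2$ and diverges as $\sigma_i\to0$. This gives property 1.

**Gradients.** The singular values of $\nabla E$ are $|\sigma_i-\sigma_i^{-\beta}|$. This is at most $(1+\beta)(\sigma_i-1)$ if $\sigma_i\ge1$, and at most $\mu^\beta$ otherwise. This gives property 2.

**Hessians.** Put $S=T^{-1}$. Expanding $(T+\varepsilon U)^{-1}$ and $\log\det(T+\varepsilon U)$ gives

$$\nabla^2E_{\rm ISO}[U]=|U|^2+|SUS|^2+2\langle S,SUSUS\rangle,\qquad\nabla^2E_{\rm LOG}[U]=|U|^2+\operatorname{tr}(SUSU).$$

The upper bound in property 4 follows. For $U=ab^T$ and $Z=SS^T$, these expressions become

$$|a|^2|b|^2+|Sa|^2\,b^TZb+2(b\cdot Sa)(Sa\cdot Zb)\qquad\text{and}\qquad|a|^2|b|^2+(b\cdot Sa)^2 .$$

At $T=I$ both are at least $|a|^2|b|^2$. Summing over $a=e_1,\dots,e_d$ gives, respectively,

$$d|b|^2+(\operatorname{tr}Z)\,b^TZb+2|Zb|^2\qquad\text{and}\qquad d|b|^2+b^TZb .$$

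The largest eigenvalue of $Z$ is $\mu^2$. Taking $\nu$ to be a corresponding unit eigenvector gives property 3. □

## Appendix B Relation to SLIM

With the handles imposed exactly, the weighted Laplacian of SLIM is $P[\mathbf v]=\sum_\tau|\tau|\,|W_\tau\nabla\mathbf v|^2$. Up to a common constant, the squared singular values of $W_\tau$ are

$$\frac{\partial E/\partial\sigma_i}{\sigma_i-1}=\frac{\sigma_i-\sigma_i^{-\beta}}{\sigma_i-1}=1+\sigma_i^{-1}+\dots+\sigma_i^{-\beta}.$$

They lie between $1$ and $(1+\mu)^\beta$, so Theorem 2(3) applies with $\omega=\beta$. The weights match the growth of the stress, and fall one power of $\mu$ short of the stiffness.

## Appendix C Proofs

**Proof of Lemma 2.** We may assume $\delta\le r_0$. Write $p=p_j$. Rotate the target so that $u=x_1-a_1$, the first component of $\mathbf x-\mathbf a$, satisfies $u(p)\ge\delta$.

*Maximum principle.* Fix $r\le r_0$ and let $M$ be the maximum of $x_1$ on $\partial B(p,r)$. The Lipschitz function $(x_1-M)_+$ vanishes on this sphere, so Stokes' theorem gives

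$$0=\int_{B(p,r)}\det\nabla\big((x_1-M)_+,x_2,\dots,x_d\big)=\int_{B(p,r)\cap\{x_1>M\}}\det\nabla\mathbf x .$$

The last integrand is positive, so its open domain of integration is empty. Thus $x_1(p)\le M$.

Since $\mathbf a$ is 1-Lipschitz, $u\ge\delta-r$ somewhere on the sphere. Put $J=\lfloor\delta/(2h)\rfloor$, and choose points $z_1,\dots,z_J$ with $|z_i-p|=ih$ and $u(z_i)\ge\delta/2$.

*Potential estimate.* Let $\bar u$ be the mean of $u$ on $B=B(p,r_0)$. For Lipschitz $u$ and $z\in B$, one has [Gilbarg and Trudinger 2001, Lemma 7.16]

$$|u(z)-\bar u|\le C\int_B|\nabla u(\xi)|\,|\xi-z|^{1-d}\,d\xi .$$

At $z=z_i$ we may replace the kernel by $g_i(\xi)=(|\xi-z_i|+h)^{1-d}$. Outside $B(z_i,h)$ the two kernels are comparable. The integral over $B(z_i,h)$ is at most $Ch|\nabla u|_\tau|$ for some element $\tau$ meeting that ball. This element has volume at least $ch^d$ inside $B(z_i,2h)$, so that contribution is at most $C\int_B|\nabla u|g_i$.

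Averaging over $i$, with $g=J^{-1}\sum_ig_i$, gives

$$\delta/2\le C\big(\|u\|_{L^2}+\|\nabla u\|_{L^2}\|g\|_{L^2(B)}\big).\tag{9}$$

*The norm of $g$.* Let $\Delta=(|i-l|+1)h$, so that $\Delta\le|z_i-z_l|+h$. Where $\xi$ is closer to $z_i$ than to $z_l$, we have $|\xi-z_l|+h\ge c(|\xi-z_i|+\Delta)$. Polar coordinates about $z_i$, and symmetry in $i$ and $l$, give

$$\int_Bg_ig_l\le C\int_0^{2r_0}(r+\Delta)^{1-d}\,dr .$$

This is at most $C\log(1+2r_0/\Delta)$ for $d=2$, and $C/\Delta$ for $d=3$. Since $Jh\asymp\delta$,

$$\|g\|^2_{L^2(B)}\le\frac CJ\sum_{l=1}^J\log\Big(1+\frac{2r_0}{lh}\Big)\le C\quad(d=2),\qquad\|g\|^2_{L^2(B)}\le\frac C{Jh}\sum_{l=1}^J\frac1l\le C\log\frac1h\quad(d=3).$$

In both cases $\|g\|_{L^2(B)}^2\le C/\gamma$, and (9) proves the lemma. □

**Proof of Lemma 3.** Put $e(s)=f(\mathbf x_s)$ and $\Pi(s)=\sum_jF_j(s)\cdot q_j'(s)$. Both kinds of response satisfy

$$\limsup_{\varepsilon\downarrow0}\frac{e(s+\varepsilon)-e(s)}\varepsilon\le\Pi(s)\quad(s<1),\qquad e(s)\le\liminf_{s'\uparrow s}e(s')\quad(s>0).\tag{10}$$

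For the second kind, this follows from (3) and the condition on jumps. For global minimizers, the first inequality follows by comparison with the map obtained from $\mathbf x_s$ by moving only the handles to $q(s+\varepsilon)$. The second holds because, on a fixed mesh, flip-free maps with bounded energy and bounded targets form a compact set, by Lemma 1(1).

By (4), $e(1)\ge2w$, where $w=c_1\gamma$ and $c_1>0$ is independent of the mesh. Since $q'$ is bounded, any $s$ with

$$e(s)\le w\qquad\text{and}\qquad\Pi(s)\ge w/2\tag{11}$$

gives a loaded equilibrium.

Suppose there is no such $s$. Let $\bar s$ be the supremum of those $s$ for which $e(s')\le ws'$ on $[0,s]$; recall that $e(0)=0$. The second inequality in (10) gives $e(\bar s)\le w\bar s$, and hence $\Pi(\bar s)<w/2$. If $\bar s<1$, the first inequality extends the bound beyond $\bar s$. So $\bar s=1$ and $e(1)\le w$, a contradiction.

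Now let the drag be affine and the $\mathbf x_s$ global minimizers. The affine maps are competitors, so $e\le C$. Compose $\mathbf x_s$ with the affine map that the drag induces from $q(s)$ to $q(s')$. Its linear part is $I+O(|s-s'|)$, so the formulas for $E$ show that the energy changes by at most $C|s-s'|(1+e(s))$.

Thus $e$ is Lipschitz, uniformly in the mesh. If $s_1$ is the first time at which $e=w$, then

$$w=\int_0^{s_1}e'\,ds\le\frac w2+C\,\big|\{s<s_1:e'(s)>w/2\}\big| .$$

This set has measure at least $c\gamma$, and by (10) its points satisfy (11). □

**Proof of Lemma 4.** Let $p$ be a handle whose force $F$ satisfies $|F|\ge c_0\gamma$. Consider indices $i\ge1$ with $(4i+1)h<r_0$. Let $\psi_i$ be the piecewise linear function equal to 1 at vertices within distance $4ih$ of $p$, and to 0 at all other vertices.

The $i$-th *shell* consists of the elements on which $\psi_i$ is not constant. It lies in the annulus $(4i-1)h\le|\xi-p|\le(4i+1)h$. Hence it has volume at most $Ci^{d-1}h^d$, and distinct shells are at least $2h$ apart. Let $w_i$ be its energy and $\mu_i$ its largest compression.

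Test (3) with $\mathbf v=\psi_iF/|F|$. Using $|\nabla\psi_i|\le C/h$, Lemma 1(2) and Cauchy–Schwarz,

$$c_0\gamma\le C\big(i^{d-1}h^{d-2}w_i\big)^{1/2}+C(ih)^{d-1}\mu_i^\beta .\tag{12}$$

Call the shell *compressed* if the second term is at least $c_0\gamma/2$. Every other shell has $w_i\ge c\gamma^2h^{2-d}i^{1-d}$.

Suppose fewer than $k$ of the first $Kk$ shells are compressed, where $K\ge2$ is an integer. The shells are disjoint and $i^{1-d}$ is decreasing, so

$$C_0\gamma\ \ge\ \sum_iw_i\ \ge\ c\gamma^2h^{2-d}\sum_{i=k}^{Kk}i^{1-d}.$$

For $d=2$, the right side is at least $c\log K$, which is impossible for a large enough constant $K$. For $d=3$, take $K=2$. The right side is then at least $c\gamma^2/(kh)$, which is impossible if $k\le c'\gamma/h$ with $c'$ small. In both dimensions, a small $c'$ also ensures $(4Kk+1)h<r_0$.

So at least $k$ shells with $i\le Kk$ are compressed. Each contains an element with $\mu^\beta\ge c\gamma/(kh)^{d-1}$. □

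**Proof of Lemma 5.** By shape regularity, each element touches boundedly many others, all of comparable size.

(1) At most one vertex of $\tau$ is a handle. The gradients on $\tau$ of any $d$ of its hat functions, multiplied by $\operatorname{diam}\tau$, form a uniformly well-conditioned basis. So some free vertex $v$ of $\tau$ has $|\nu(T_\tau)\cdot\nabla\varphi_v|\ge c/\operatorname{diam}\tau$.

By Lemma 1(3), every element contributes a nonnegative amount to $\sum_iN_{\mathbf x}[e_i\varphi_v]$. Keeping only $\tau$ gives

$$\sum_{i=1}^dN_{\mathbf x}[e_i\varphi_v]\ge c\,\mu(T_\tau)^{\beta+1}(\operatorname{diam}\tau)^{d-2}.$$

Since $H[e_i\varphi_v]\le C(\operatorname{diam}\tau)^{d-2}$, some $i$ works.

(2) By Lemma 1(1) and $f\le C_0$, the total volume of elements with $\mu>M$ tends to zero as $M\to\infty$, uniformly in the mesh. Fix $M$ so that these elements, together with all elements touching them, cover at most half of $\Omega$.

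Every remaining element has a free vertex $v$, and $\mu\le M$ on the whole support of $\varphi_v$. Lemma 1(4) gives the required bound. On a quasi-uniform mesh there are at least $cn$ such vertices. Degrees are bounded, so a fixed fraction of them can be chosen pairwise non-adjacent. □

**Proof of Theorem 3.** Here $\gamma=1$ and the spaces of maps are nested. Interpolating an orientation-preserving diffeomorphism that takes $p$ to $q$ gives, at some level, a flip-free map $\mathbf z$ with targets $q$.

Let $V_\ell(s)$ be the minimum of (1) at level $\ell$ with targets $sq$. From the level of $\mathbf z$ on, $V_\ell(s)\le f(s\mathbf z)$, and $V_\ell$ decreases to a limit $V$. This gives the energy bound in (5). It remains to bound $\Pi=\sum_jF_j\cdot q_j$ away from zero.

Write $D(\mathbf x)=\frac12\int|\nabla\mathbf x|^2$ and $Y(\mathbf x)=\frac12\int|(\nabla\mathbf x)^{-1}|^2$. Up to terms independent of $r$,

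$$f_{\rm ISO}(r\mathbf x)=r^2D+r^{-2}Y,\qquad f_{\rm LOG}(r\mathbf x)=r^2D-2|\Omega|\log r .$$

Let $\mathbf x$ be a minimizer with targets $sq$. By (3), the derivative at $r=1$ is $s\Pi$. Thus

$$s\Pi=2(D-Y)\quad\text{(ISO)},\qquad s\Pi=2(D-|\Omega|)\quad\text{(LOG)}.\tag{13}$$

Using $(1+\varepsilon/s)\mathbf x$ as a competitor also gives

$$V_\ell(s+\varepsilon)\le V_\ell(s)+\varepsilon\Pi+C\varepsilon^2\quad(|\varepsilon|\le s/2),\qquad|\Pi|\le C,\tag{14}$$

with $C$ independent of $\ell$ and locally bounded in $s$.

(1) Let $D_*$ be the infimum of $D$ over flip-free maps with targets $q$, over all levels. The mean of such a map is at distance at least $|q_1-q_2|/2$ from $q_1$ or from $q_2$. Apply Lemma 2 on a fine enough subdivision, with $\mathbf a$ constant and equal to this mean. With the Poincaré inequality, it gives $D_*>0$.

Choose $\mathbf z$ above with $D(\mathbf z)\le\frac32D_*$. At its level and all finer ones, a minimizer with targets $sq$ has $D\ge s^2D_*$. For ISO it also has $D+Y\le\frac32s^2D_*+s^{-2}Y(\mathbf z)$. By (13),

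$$s\Pi\ge s^2D_*-2s^{-2}Y(\mathbf z)\quad\text{(ISO)},\qquad s\Pi\ge2s^2D_*-2|\Omega|\quad\text{(LOG)}.$$

Both bounds are independent of the level, and positive for large $s$.

(2) By (14), $V$ is locally Lipschitz. For $q=p$ we have $V(1)=0$, while (4) gives $V(s)>0$ for $s\ne1$. Hence $V'$ exists and is nonzero on a set of positive measure in every interval with endpoint 1.

Fix such an $s$, and suppose $\Pi\to0$ along some sequence of minimizers with $\ell\to\infty$. Then (14) gives $V(s+\varepsilon)\le V(s)+C\varepsilon^2$ for both signs of $\varepsilon$. This forces $V'(s)=0$, a contradiction. □

**Proof of Proposition 1.** Put $a=\partial_1y>0$. On sliding maps,

$$E_\beta=\phi(a)+\tfrac12\sum_{i\ge2}(\partial_iy)^2,\qquad\phi(1)=0,\quad\phi'(a)=a-a^{-\beta}.$$

This is strictly convex in $\nabla y$, coercive, and diverges as $a\to0$. So the minimizer exists and is unique. For scalar variations $v$,

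$$N_{\mathbf x}[v]=\int_\Omega|\nabla v|^2+\beta a^{-\beta-1}(\partial_1v)^2 .\tag{15}$$

*Lower bound.* Set $\mu=1/a$. We have $E_\beta\ge\frac12|T-I|^2$, so (4) and the first assertion of Lemma 3 hold, with scalar handle forces. The derivative of $E_\beta$ with respect to $\nabla y$ is bounded by $C(\sqrt{E_\beta}+\mu^\beta)$. Testing with $v=\psi_i$ therefore gives (12), and hence Lemma 4. By (15), the proof of Lemma 5 applies with $\nu=e_1$ and the single direction $e_1$. Thus $\kappa(Q)\ge c\Lambda_1$ for some $s$.

*Upper bound.* The linear stretch is a competitor, so $f\le C$. Testing (3) with $v=1$ and with $v=y$ gives

$$F_1=-F_2,\qquad F_1\big(y(p_1)-y(p_2)\big)=\int_\Omega|\nabla y|^2-a^{1-\beta}.$$

The integral is bounded in absolute value by $C(1+f)$, so $|F_1|\le C$.

We now use the classical fact that no edge of a resistor network carries more than the total current. Let $u=y-\xi_1$. On a Kuhn simplex, each $\partial_iu$ is a difference quotient along an axis-parallel edge. So $f$ is a sum over these edges of convex functions of the increment of $u$, each minimized at zero. Call the derivative of an edge's term its *current*. It has the sign of the increment.

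Test (3) with the nodal indicator of $\{u>z\}$. Every edge leaving this set contributes the absolute value of its current, and the sum is at most $|F_1|$. Every edge with nonzero current leaves such a set for some $z$, so all currents are at most $|F_1|$ in absolute value.

An edge parallel to $e_1$ with $a<1$ has current of magnitude at least $ch^{d-1}(a^{-\beta}-a)$. Hence $a^{-\beta}\le Ch^{1-d}$ everywhere. By (15), the spectrum of $Q$ lies in $\big[1,\,C(h^{1-d})^{(\beta+1)/\beta}\big]$. □
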